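\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Number Parsing Without Fallback for Almost Every Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast parsers multiply an $n$-bit decimal significand by a power of five
truncated to $\ell$~bits, keep $p$~bits, and call a fallback when these bits
are in doubt. Mushtak and Lemire showed by a computation that
$\ell=128$ avoids the fallback when $n=64$ and $p=55$.
We determine, asymptotically, the width $\ell$ that almost every decimal
exponent $q\in[-E,E]$ requires.
Fix $\eps>0$ and let $n+p$ and $E/(n+p)$ tend to infinity, as they do along the
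IEEE formats. If $\ell\ge(1+\eps)(n+p)$, the proportion of exponents for which
some significand reaches the fallback tends to zero, at an effective rate.
If $\ell\le(1-\eps)(n+p)$, the proportion for which truncation gives wrong
bits on some significand tends to one.
We also treat all precisions at once: for $q$ in a set of density one,
\[
 |w10^q-m2^e|\ \ge\ (wm)^{-1-\eps}\,|q|^{-\eps}\times w10^q
\]
for all integers $w,m\ge1$ and $e$ such that $w10^q\ne m2^e$. Thus the case of
the Lang--Waldschmidt conjecture that governs radix conversion holds for almost
every $q$. A similar bound holds for sums of any fixed number of terms with no
vanishing subsum.
\end{abstract}

\section{Introduction}

To read a string such as \texttt{6.02214076e23}, a parser extracts an integer
significand $w$ and a decimal exponent $q$, and then looks for the leading bits
of $w\times10^q$. Powers of two only move the binary point, so the difficulty
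lies in $5^q$. Let $F_q$ be $5^q$ multiplied by the power of two that brings it
into $[2^{\ell-1},2^\ell)$, and let $T[q]=\lfloor F_q\rfloor$.
Algorithm~\ref{algo:parse} is the core of the Eisel--Lemire
method~\cite{lemire}, with its word sizes turned into parameters. Because
$0\le F_qv-T[q]v<2^n$, any value returned on its last line equals the exact
answer $\lfloor F_qv/2^b\rfloor$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require bit lengths $n\ge1$ and $\ell>p\ge2$, with $b=n+\ell-p$
\Require integers $w\in[1,2^n)$ and $q\in[-E,E]$
\State $v\gets w$ shifted left into $[2^{n-1},2^n)$
\If{$(T[q]\times v)\bmod 2^b\ \ge\ 2^b-2^n$}
\State \textbf{Call the fallback} \Comment{The truncated bits might cause a carry.}
\EndIf
\State \textbf{Return} $\lfloor T[q]\times v/2^b\rfloor$
\end{algorithmic}
\caption{The $p$ leading bits of $w\times 10^q$ (the first may be zero) from an
$\ell$-bit power of five.\label{algo:parse}}
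\end{algorithm}

Mushtak and Lemire~\cite{ml} eliminated the fallback for
$(n,p,\ell)=(64,55,128)$ over the range of 64-bit floating-point numbers, with
exponents near zero treated separately. Their proof inspects one continued
fraction per exponent. It does not predict what happens with longer
significands or wider formats.

Put $s=n+p$. A given exponent has about $2^n$ significands, and each should
reach the fallback with probability about $2^{p-\ell}$. We therefore expect a
threshold near $\ell=s$; in the case above, $s=119$. The threshold is hard to
establish because there are so few exponents. The $k$-bit IEEE interchange
format ($k\ge128$) has an exponent field of about $4\log_2k-13$
bits~\cite{ieee}. With $n=k$, the range $E$ grows like $s^4$, while the events
of interest occur at scale $2^{-s}$. The equidistribution of $q\log_25$ modulo
one says nothing at this scale.

We prove that the threshold is $(1+o(1))s$ for almost every exponent, provided
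that $s$ and $E/s$ tend to infinity (Theorem~\ref{thm:threshold}). We average
over exponents only: for each exponent, the significand is the worst possible.
Along the IEEE formats, for fixed $0<\eps\le1$ and $\ell\ge(1+\eps)s+2$, the
proportion of exponents that can reach the fallback is $O(s^{-\eps^2/4000})$.
Table~\ref{tab:bounds} compares the result with earlier bounds.

We also show that a single set of exponents, of lower density as close to one as
we like, serves all input lengths and output precisions together. On this set, a
nonzero relative distance between $w10^q$ and $m2^e$ is at least a constant
times $(wm)^{-1-\eps}$ (Corollary~\ref{cor:roth}). This is a property of the
numbers, so it applies however $5^q$ is approximated. It is the two-term case of
a bound on cancellation in sums of binary and decimal numbers with no vanishing
subsum (Theorem~\ref{thm:all}).

We do not prove that the exceptional exponents are absent. Moreover, our
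constants are too weak to say anything about 64-bit numbers, for which the
computation of Mushtak and Lemire is still needed.

\begin{table}[ht]
\centering
\begin{tabular}{llll}\toprule
source & sufficient bits & exponents $|q|\le E$ covered & effective\\\midrule
Baker's theory~\cite{matveev,bugeaud} & $O(s\log(2+E/s))$ & all & yes\\
Ridout~\cite{ridout} & $(1+\eps)s$ & all, if $E=O(s)$ & no\\
Theorem~\ref{thm:count} & $(1+\eps)s$ & almost all, if $E/s\to\infty$ & yes\\
\bottomrule
\end{tabular}
\caption{Relative precision that separates unequal numbers $w10^q$ and $m2^e$
with $w\le2^n$ and $m\le2^p$, for fixed $\eps>0$ as
$s=n+p\to\infty$.\label{tab:bounds}}
\end{table}

\section{Related Work}

The correctly rounded parsers of Clinger~\cite{clinger} and Gay~\cite{gay} use
big integers on difficult inputs. Hack~\cite{hack} related the precision needed
to avoid them to the partial quotients of ratios of powers of two and five, and
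he asked how these partial quotients grow. For particular formats, the precision
has been certified by computation: for printing~\cite{adams,cox}, for
parsing~\cite{ml,cox}, for binary--decimal comparison~\cite{blmm} and for a
mixed-radix fused multiply-add~\cite{jl}.

For general formats, the conjecture of Lang and Waldschmidt~\cite{lang} predicts
a relative distance of at least $C_\eps(wm|q|)^{-1-\eps}$ between unequal
numbers $w10^q$ and $m2^e$, where $q\ne0$. The best unconditional bounds that we
know are the first two in Table~\ref{tab:bounds}. Ridout's theorem and the
Subspace Theorem give much information on powers~\cite{cz,bugeaud3}, but they
lose a number of bits proportional to $|q|$, which is too much when $|q|$ is far
larger than $s$. Chudnovsky~\cite{chudnovsky} recently obtained the optimal
exponent for linear forms in $1$ and logarithms of fixed rational numbers. His
constant depends on these numbers, whereas our fraction $w/m$ varies. Metric
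theorems~\cite{km} have the same shape as our results, but they allow a null set
of exceptions, which may contain every power of five. Adiceam and
Shirandami~\cite{as} obtain probabilistic forms of the theorems of Roth and
Schmidt by averaging over the algebraic numbers of a given degree.

The ingredients of our proof are classical. The pigeonhole construction of
auxiliary polynomials goes back to Thue and Siegel, and our determinant is a
discrete form of the one used for the exponential function~\cite{siegel}. The
use of binomial coefficients in such constructions is due to Feldman
(see~\cite{bugeaud}). Auxiliary polynomials on short arcs were used by Bombieri
and Pila~\cite{bp} to count integer points, and by Stehl\'e, Lef\`evre and
Zimmermann~\cite{slz} to find hard-to-round cases. We use these tools to
interpolate the worst significands as polynomials in the exponent.

\section{Diophantine Approximation}

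We need three known results. The first is Dirichlet's theorem.

\begin{theorem}\label{thm:dirichlet}
Given real numbers $y$ and $R\ge1$, there are coprime integers $a$ and $d$ such
that $1\le d\le R$ and $|dy-a|<1/R$.
\end{theorem}

The second is a standard consequence of lower bounds for linear forms in
logarithms~\cite{matveev,bugeaud}. We keep the notation $\kappa$ throughout.

\begin{theorem}\label{thm:baker}
There is an effectively computable constant $\kappa\ge1$ such that
$|5^d2^{-a}-1|\ge(2|d|)^{-\kappa}$ for all integers $a$ and $d\ne0$.
\end{theorem}

The third is a case of a theorem of Evertse~\cite[Theorem~2]{evertse}, which
rests on the Subspace Theorem and is ineffective. We do not use it before
Section~\ref{sec:all}. A sum is \emph{nondegenerate} if no nonempty subset of
its terms adds up to zero.

\begin{theorem}\label{thm:evertse}
Given $r\ge1$ and $\eps'>0$, there is $c'>0$ such that every nondegenerate sum
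of at most $r$ integers $y_i$ satisfies
$|\sum_iy_i|\ge c'Z^{-1}\max_i|y_i|^{1-\eps'}$, where $Z$ is the largest divisor
of $\prod_iy_i$ that is coprime to $10$.
\end{theorem}

\section{Interpolating Hard Cases}

Consider $r$ geometric progressions whose ratios are close to one. Suppose that,
at many indexes, some integer combination of their terms is very small. The
coefficients may change arbitrarily from one index to the next. We show that the
ratios must then be extremely close to one another. The important feature of the
next lemma is that the exponent of $H$ can be made close to one.

\begin{lemma}\label{lem:main}
Let $r\ge2$, $k\ge1$, $N\ge2rk$, $M\ge r$ and $U_1,\dots,U_r\ge1$ be integers.
Let $\alpha_1,\dots,\alpha_r,\xi,\delta$ be positive real numbers with
$M\xi\le1$ and $(M\xi)^k\le\delta$, and let
$1\le\beta_1<\dots<\beta_r\le1+\xi$. Put
\[
 H=\prod_iU_i,\qquad Y=\max_i\alpha_iU_i,\qquad
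 V=\prod_{i<i'}(\beta_{i'}-\beta_i).
\]
Suppose that $J\subseteq\{0,1,\dots,MN\}$ has $N$ elements and that, for each
$j\in J$, there are integers $a_{ij}$ with
\[
 0<|a_{ij}|\le U_i\quad(1\le i\le r)
 \qquad\text{and}\qquad
 \Bigl|\sum_{i=1}^ra_{ij}\alpha_i\beta_i^{\,j}\Bigr|\le\delta Y.
\]
Then $V\le\delta\,H^{1+2rk/N}(6M)^{4r^2N}$.
\end{lemma}

\begin{proof}
Rescale the $\alpha_i$ so that $Y=1$. Put $B=(6M)^N$ and
$G=\lceil H^{2k/N}B^{2r}\rceil$. All estimates below are for integers $x$ with
$0\le x\le MN$. For such $x$, we have
\begin{equation}\label{eq:binom}
 \sum_{h\ge0}\binom xhM^{-h}=(1+1/M)^x\le3^N .
\end{equation}
Since $N\ge4$, it follows that $\sum_{h<N}\binom xh\le(3M)^N\le B/16$.

\medskip\noindent\emph{Step 1: we interpolate the coefficients.}
Consider all choices of integers $g_j\in[0,G]$ for $j\in J$, together with
polynomials
\[
 P_i(x)=\sum_{h=0}^{N-k-1}c_{ih}\binom xh\qquad(1\le i\le r)
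\]
with integers $c_{ih}\in[0,GU_i]$. There are more than $G^N(G^rH)^{N-k}$
choices. The integer $P_i(j)-g_ja_{ij}$ has absolute value at most
$GU_i(B/16+1)$, so it takes at most $GU_iB$ values. Hence the list of these $rN$
integers takes at most $(G^rHB^r)^N$ values. We have
\[
 \frac{G^N(G^rH)^{N-k}}{(G^rHB^r)^N}
 =\frac{G^{N-rk}}{H^kB^{rN}}\ge\frac{G^{N/2}}{H^kB^{rN}}\ge1,
\]
so two choices give the same list. Their difference consists of integers $g_j$
and $c_{ih}$, not all zero, for which
\begin{equation}\label{eq:P}
 P_i(j)=g_ja_{ij}\quad(j\in J),\qquad |g_j|\le G,\qquad |P_i(x)|\le GU_iB .
\end{equation}
If every $g_j$ were zero, each $P_i$ would have $N$ roots and would vanish
identically. Thus some $g_j$ is nonzero. Because $a_{ij}\ne0$, none of the
polynomials $P_i$ is zero.

\medskip\noindent\emph{Step 2: the combination is small at every index.}
Let $\rho(x)=\sum_i\alpha_i\beta_i^{\,x}P_i(x)$. By~\eqref{eq:P}, we have
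$|\rho(j)|\le G\delta$ for $j\in J$. Define $\rho^*$ by replacing each
$\beta_i^{\,x}$ with $\sum_{h\le k}\binom xh(\beta_i-1)^h$. Then $\rho^*$ is a
polynomial of degree less than $N$. By~\eqref{eq:binom}, each replacement makes
an error of at most
\[
 \sum_{h>k}\binom xh\xi^h\le(M\xi)^k\,3^N\le3^N\delta .
\]
Therefore $|\rho(x)-\rho^*(x)|\le r3^NGB\delta\le GB^2\delta/2$. In particular,
$|\rho^*(j)|\le GB^2\delta$ for $j\in J$.

Let $j_1<\dots<j_N$ be the elements of $J$. They are distinct integers, so
$\prod_{h'\ne h}|j_h-j_{h'}|\ge(h-1)!\,(N-h)!$. The absolute values at $x$ of
the Lagrange basis polynomials for these nodes thus add up to at most
\[
 \sum_{h=1}^N\frac{(MN)^{N-1}}{(h-1)!\,(N-h)!}
 =(2M)^{N-1}\frac{N^N}{N!}\le(2M)^{N-1}3^N\le\frac B2 .
\]
Hence $|\rho^*(x)|\le GB^3\delta/2$, and
\begin{equation}\label{eq:rho}
 |\rho(x)|\le GB^3\delta .
\end{equation}

\medskip\noindent\emph{Step 3: we eliminate the $\alpha_i$.}
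Consider the polynomial
\[
 W(x)=\det\bigl(\beta_i^{\,h}P_i(x+h)\bigr)_{0\le h<r,\ 1\le i\le r}.
\]
Let $\nu_i=\deg P_i$ and $\nu=\sum_i\nu_i\le r(N-1)$. By Vandermonde's formula,
$W$ has degree $\nu$, and its leading coefficient is $V$ times the product of
the leading coefficients of the $P_i$. The leading coefficient of $P_i$ is a
nonzero integer divided by $\nu_i!$. The $\nu$th finite difference of $W$ is
$\nu!$ times its leading coefficient, so
\begin{equation}\label{eq:diff}
 V\le\frac{\nu!}{\nu_1!\cdots\nu_r!}\,V
 \le\Bigl|\sum_{x=0}^{\nu}(-1)^x\binom\nu xW(x)\Bigr|
 \le2^{rN}\max_{x=0,\dots,\nu}|W(x)| .
\end{equation}

Choose $i_0$ with $\alpha_{i_0}U_{i_0}=1$. Combining the columns with the
coefficients $\alpha_i\beta_i^{\,x}$ gives the column $(\rho(x+h))_h$. If we put
it in place of column $i_0$, the determinant becomes
$\alpha_{i_0}\beta_{i_0}^{\,x}W(x)$. For $x\le\nu$ and $h<r$, we have
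$x+h\le MN$ and $\beta_i^{\,h}\le(1+1/M)^M\le3$. Thus \eqref{eq:P}
and~\eqref{eq:rho} give
\[
 |W(x)|\le U_{i_0}\,r!\,GB^3\delta\prod_{i\ne i_0}(3GU_iB)
 \le(3r)^r\,\delta\,G^rHB^{r+2}.
\]
We substitute this in~\eqref{eq:diff} and use $G\le2H^{2k/N}B^{2r}$ and
$6r\,2^N\le B$. The result is $V\le\delta H^{1+2rk/N}B^{2r^2+2r+2}$. Finally,
$2r^2+2r+2\le4r^2$.
\end{proof}

\section{Counting Hard Exponents}

Comparing $w10^q$ with $m2^e$ amounts to finding the sign of a sum of two terms.
We can treat $r\ge2$ terms with little additional effort. Let
\begin{equation}\label{eq:terms}
 x_i=w_i\,2^{e_i}\,10^{q_i}\qquad(1\le i\le r),
\end{equation}
where the $w_i$ are nonzero integers and the $e_i,q_i$ are integers. Dividing by
$10^{q_1}$, we always take $q_1=0$. We call $\mathbf q=(q_2,\dots,q_r)$ the
exponent vector. Given an integer $E\ge1$, proportions are taken among the
integer vectors of $[-E,E]^{r-1}$.

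Fix integer bit lengths $n_1,\dots,n_r\ge0$ with sum $s\ge1$. We say that
$\mathbf q$ is \emph{$\eps$-hard} for these lengths if there are
terms~\eqref{eq:terms} with $|w_i|\le2^{n_i}$ and
\[
 |x_1+\dots+x_r|\le2^{-(1+\eps)s}\max_i|x_i| .
\]
Some power $5^d$ is close to a power of two. If we move through the exponents in
steps of $d$, the scaled powers of five therefore form a geometric progression
whose ratio is close to one. By Theorem~\ref{thm:baker}, the ratio is not
extremely close to one, so Lemma~\ref{lem:main} limits the number of hard
exponents that we meet.

\begin{theorem}\label{thm:count}
Let $0<\eps\le1$, and put
\[
 \gamma=\frac{\eps^2}{1500r^3},\qquad
 K=\min\bigl(E/s,\ 2^{\eps s/(\kappa r^2)}\bigr).
\]
If $K\ge2$, the proportion of $\eps$-hard exponent vectors is at most
$7r(\log_2K)^rK^{-\gamma}$. When $r=2$, it is at most $14K^{-\eps^2/12000}$,
whatever the value of $K$.
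\end{theorem}

\begin{proof}
We may assume that $K^\gamma>7r$, since otherwise the claimed bounds are at
least one. Put $\lambda=\log_2K$, so that $1/\gamma\le\lambda\le s$. We choose
\[
 \delta=2^{-(1+\eps)s},\quad \xi=K^{-1/2},\quad
 M=\lfloor K^\gamma/6\rfloor,\quad
 k=\lceil8s/\lambda\rceil,\quad N=\lceil8rk/\eps\rceil .
\]
Then $M\ge r$ and $M\ge K^\gamma/12$. Also $M\xi\le K^{-1/4}$, so
$(M\xi)^k\le2^{-2s}\le\delta$. Since $k\le9s/\lambda$, we have
\begin{equation}\label{eq:N}
 \frac{2rk}N\le\frac\eps4,\qquad
 \frac{128s}{\lambda}\le N\le\frac{73rs}{\eps\lambda}\le\frac s{r^2}.
\end{equation}

By Theorem~\ref{thm:dirichlet}, after a change of signs if needed, there are
integers $d,a$ with $1\le|d|\le r\sqrt K$ and $0<d\log_25-a<\xi/r$. Put
$\beta=5^d2^{-a}$ and $\beta_i=\beta^{i-1}$. Then
$1=\beta_1<\dots<\beta_r\le2^\xi\le1+\xi$. Since $2|d|\le K$,
Theorem~\ref{thm:baker} gives $\beta-1\ge K^{-\kappa}$, and so
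\begin{equation}\label{eq:V}
 V=\prod_{i<i'}(\beta_{i'}-\beta_i)\ge(\beta-1)^{r(r-1)/2}
 >K^{-\kappa r^2/2}\ge2^{-\eps s/2}.
\end{equation}

\medskip\noindent\emph{We sort the hard vectors by the sizes of their terms.}
For each hard vector, choose terms $x_i$ as in the definition. Scale them by a
common power of two so that $1/2<\max_i|x_i|\le1$. Then double each term whose
absolute value is below $2^{-2s}$ until it no longer is. The terms keep the
form~\eqref{eq:terms} with the same $w_i$, and now
\[
 2^{-2s}\le|x_i|\le1,\qquad|x_1+\dots+x_r|\le2r\delta .
\]
The \emph{profile} of the vector is the list of the integers
$t_i=\lfloor-\log_2|x_i|/N\rfloor$. At least one $t_i$ is zero.
By~\eqref{eq:N}, there are at most $(1+2s/N)^r\le\lambda^r$ profiles. When
$r=2$, both terms exceed $1/4$ in absolute value because $\delta\le1/2$, so
$(0,0)$ is the only profile. It is therefore enough to show that each profile
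accounts for a proportion of at most $7rK^{-\gamma}$.

\medskip\noindent\emph{We bound the number of hard vectors in a run.}
Fix a profile. A \emph{run} consists of $MN$ vectors with coordinates
$q_i+j(i-1)d$, where $j=0,\dots,MN-1$. Suppose that a run contains $N$ hard
vectors of our profile. Let $\alpha_i$ be $5^{q_i}$ multiplied by the power of
two for which
\[
 1/2<\alpha_i\,2^{n_i+(t_i+3)N}\le1 .
\]
For the hard vector of index $j$, with terms $x_i$, put
$a_{ij}=x_i/(\alpha_i\beta_i^{\,j})$. This number is $w_i$ times a power of two.
We have $2^{-(t_i+1)N}<|x_i|\le2^{-t_iN}$ and
$1\le\beta_i^{\,j}\le(1+1/M)^{MN}\le4^N$. Hence
\[
 2^{n_i}<|a_{ij}|<2^{n_i+3N+1}.
\]
Because $|w_i|\le2^{n_i}$, the power of two exceeds one, and $a_{ij}$ is an
integer. Take $U_i=2^{n_i+4N}$, so that $H=2^{s+4rN}$. An index with $t_i=0$
shows that $Y>2^{N-1}\ge2r$. Thus
$|\sum_ia_{ij}\alpha_i\beta_i^{\,j}|\le\delta Y$, and Lemma~\ref{lem:main}
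applies:
\begin{align*}
 V&\le2^{-(1+\eps)s}\,2^{(1+\eps/4)s+5rN}(6M)^{4r^2N}
   &&\text{because $2rk/N\le\eps/4$}\\
  &\le2^{-3\eps s/4}(6M)^{5r^2N}
   &&\text{because $(6M)^r\ge2^5$}\\
  &\le2^{-3\eps s/4}\,2^{365r^3\gamma s/\eps}
   &&\text{by \eqref{eq:N} and $6M\le2^{\gamma\lambda}$}\\
  &\le2^{-\eps s/2}
   &&\text{because $365/1500<1/4$.}
\end{align*}
This contradicts~\eqref{eq:V}. Every run thus contains fewer than $N$ hard
vectors of our profile.

\medskip\noindent\emph{We cover the exponents with runs.}
Partition the integer vectors of $[-E,E]^{r-1}$ into maximal arithmetic
progressions with step $(d,2d,\dots,(r-1)d)$. A progression starts at a vector
whose predecessor lies outside the box, so there are at most
$r^2|d|(2E+1)^{r-2}$ progressions. We cover each of them with consecutive runs,
of which only the last may leave the box. By~\eqref{eq:N} and $E\ge Ks$, the
proportion of hard vectors of our profile is at most
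\[
 \frac1M+\frac{Nr^2|d|}{2E+1}
 \le12K^{-\gamma}+\frac{sr\sqrt K}{E}
 \le12K^{-\gamma}+rK^{-1/2}\le7rK^{-\gamma}. \qedhere
\]
\end{proof}

\section{Covering All Precisions at Once}\label{sec:all}

The exceptions in Theorem~\ref{thm:count} depend on the bit lengths. However,
their proportion is small when $s$ is far from both $1$ and $E$, and it is
summable over geometrically spaced values of $s$. When $s$ is comparable to $E$
or larger, Theorem~\ref{thm:evertse} takes over.

\begin{theorem}\label{thm:all}
Given $r\ge2$ and $\eps,\eta>0$, there is $c>0$ with the following property. For
all sufficiently large $E$, a proportion at least $1-\eta$ of the exponent
vectors satisfy
\begin{equation}\label{eq:all}
 |x_1+\dots+x_r|\ge c\,|w_1\cdots w_r|^{-1-\eps}\max_i|x_i|
\end{equation}
for every choice of nonzero integers $w_i$ and integers $e_i$
in~\eqref{eq:terms} that makes the sum nondegenerate.
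\end{theorem}

\begin{proof}
We may assume that $\eps\le1$. By Theorem~\ref{thm:count}, there are
$C,\theta>0$, depending only on $r$ and $\eps$, such that for any bit lengths
with sum $s\ge1$, the proportion of $(\eps/2)$-hard vectors is at most
\begin{equation}\label{eq:tail}
 C\bigl((s/E)^\theta+2^{-\theta s}\bigr).
\end{equation}
Let $L\ge8r/\eps$ be a power of two, to be chosen below, and put $c=2^{-2rL}$.
Consider a nondegenerate sum that violates~\eqref{eq:all}. Write
$\Omega=|w_1\cdots w_r|$ and $X=\max_i|x_i|$. We distinguish three cases.

\medskip\noindent\emph{Short significands: $\log_2\Omega<L$.}
The sum has absolute value less than $2^{-2rL}X$. Thus $\mathbf q$ is
$(\eps/2)$-hard for the lengths $(L,\dots,L)$. The proportion of such vectors is
at most $C((rL/E)^\theta+2^{-\theta rL})$.

\medskip\noindent\emph{Intermediate significands: $L\le\log_2\Omega\le E/L$.}
Let $\sigma$ be the power of two with $\sigma\le\log_2\Omega<2\sigma$, so that
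$L\le\sigma\le E/L$. Put $h=\lceil\eps\sigma/(8r)\rceil\le\eps\sigma/(4r)$. Let
$n_i$ be the smallest multiple of $h$ that is at least $\log_2|w_i|$. The sum
$s$ of these lengths satisfies
\[
 \sigma\le s\le(1+\eps/4)\log_2\Omega<3\sigma .
\]
Hence $(1+\eps/2)s\le(1+\eps)\log_2\Omega$, and $\mathbf q$ is $(\eps/2)$-hard
for $(n_1,\dots,n_r)$. For each $\sigma$, at most $(1+24r/\eps)^r$ lists of
lengths can occur. By~\eqref{eq:tail}, the proportion of vectors in this case is
at most
\[
 C(1+24r/\eps)^r\sum_\sigma\bigl((3\sigma/E)^\theta+2^{-\theta\sigma}\bigr),
\]
where $\sigma$ runs over the powers of two in $[L,E/L]$. This bound tends to
zero as $L\to\infty$, uniformly in $E$. We now fix $L$ so that, for all large
$E$, the first two cases together account for a proportion of at most $\eta$.

\medskip\noindent\emph{Long significands: $\log_2\Omega>E/L$.}
We show that this case does not occur when $E$ is large. Set aside the terms
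with $|x_i|<\Omega^{-2}X$. The others form a nondegenerate sum $S$. Each is
$w_i$ times a power of two and a power of five. Rescale them together so that
the smallest exponent of two and the smallest exponent of five are both zero.
They become integers, and one of them is at most $\Omega5^{2E}$ in absolute
value. Thus all are at most $\Omega^35^{2E}\le\Omega^{3+5L}$ in absolute value.
We apply Theorem~\ref{thm:evertse}, where $Z\le\Omega$, with
$\eps'=\eps/(6+10L)$. Undoing the scaling, we get
$|S|\ge c'\Omega^{-1-\eps/2}X$. Therefore
\[
 |x_1+\dots+x_r|\ge\bigl(c'\Omega^{-1-\eps/2}-r\Omega^{-2}\bigr)X
 \ge\bigl(c'\Omega^{\eps/2}-r\bigr)\Omega^{-1-\eps}X .
\]
Since $\Omega>2^{E/L}$, the factor $c'\Omega^{\eps/2}-r$ exceeds one for large
$E$, and~\eqref{eq:all} holds after all.
\end{proof}

Take $r=2$, $x_1=-m2^e$ and $x_2=w10^q$. Whether $q$ satisfies~\eqref{eq:all}
does not depend on $E$. Moreover, for each $\eta$, we have $c\ge|q|^{-\eps}$ for
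all but finitely many $q$. Measuring densities in $[-E,E]$ as $E\to\infty$, we
obtain the following corollary.

\begin{corollary}\label{cor:roth}
Given $\eps,\eta>0$, there is $c>0$ such that, for all $q$ in a set of lower
density at least $1-\eta$,
\[
 |w10^q-m2^e|\ge c\,(wm)^{-1-\eps}\times w10^q
\]
for all integers $w,m\ge1$ and $e$ with $w10^q\ne m2^e$. With $|q|^{-\eps}$ in
place of $c$, the same holds for all $q$ in a set of density one.
\end{corollary}

\section{Locating the Fallback Threshold}

We return to Algorithm~\ref{algo:parse}. An exponent that reaches the fallback
with a wide table must be hard. Conversely, when $F_q$ has no unusually good
rational approximation, its multiples are well spread, and one of them exposes
the truncation error of a narrow table.

\begin{theorem}\label{thm:threshold}
In Algorithm~\ref{algo:parse}, let $s=n+p$ and fix $0<\eps\le1$.
\begin{enumerate}
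\item If $\ell\ge(1+\eps)s+2$, the proportion of exponents $q\in[-E,E]$ for
which some significand reaches the fallback is at most
\[
 14\,\min\bigl(E/s,\ 2^{\eps s/(4\kappa)}\bigr)^{-\eps^2/12000}.
\]
If $s\to\infty$, $E/s\to\infty$ and $\ell\ge(1+\eps)s$, this proportion tends to
zero.
\item If $s\to\infty$, $E/s\to\infty$ and $\ell\le(1-\eps)s$, the proportion of
exponents for which some integer $v\in[2^{n-1},2^n)$ has
$\lfloor T[q]v/2^b\rfloor\ne\lfloor F_qv/2^b\rfloor$ tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\ell\ge(1+\eps)s+2$ and that $v$ reaches the fallback. Put
$m=1+\lfloor T[q]v/2^b\rfloor$, so that $1\le m\le2^p$. Both $m2^b$ and $F_qv$
lie between $T[q]v$ and $T[q]v+2^n$. Since $F_qv\ge2^{n+\ell-2}$, we have
\[
 |F_qv-m2^b|\le2^n\le2^{2-\ell}F_qv\le2^{-(1+\eps)s}F_qv .
\]
Thus $q$ is $\eps$-hard for the lengths $(p,n)$, and Theorem~\ref{thm:count}
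gives the bound. Applying the bound with $\eps/2$ gives the limit in the first
claim.

For the second claim, fix $\eta>0$ and apply Corollary~\ref{cor:roth} with
$\eps/4$. Let $q$ belong to the resulting set, with $|q|>s$. Such exponents make
up a proportion of at least $1-\eta-o(1)$. An equality $w10^q=m2^e$ would
require $5^{|q|}$ to divide $wm$, which is impossible when $wm\le2^s$. Put
$\Delta=c\,2^{-\eps s/4}$. If $y$ is $5^q$ times a power of two, the corollary
gives
\begin{equation}\label{eq:good}
 |wy-m|\ge\Delta\,y/m\qquad\text{for all integers $w,m\ge1$ with $wm\le2^s$.}
\end{equation}
Taking $y=F_q$, $w=1$ and $m=T[q]$, we find that $F_q-T[q]\ge\Delta$.

Now take $y=F_q/2^b\in[2^{p-n-1},2^{p-n})$. By Theorem~\ref{thm:dirichlet},
there are coprime integers $a,d$ with $1\le d\le2^{n-1}$ and $|dy-a|<2^{1-n}$.
Because $p\ge2$, we have $y\ge2^{1-n}$. Hence $1\le a\le2dy$ and $da\le2^s$.
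By~\eqref{eq:good}, we have $2^{1-n}>\Delta/(2d)$, that is,
$d>\Delta\,2^{n-2}$.

Modulo one, the numbers $ia/d$ with $0\le i<d$ form a grid of spacing $1/d$. We
can thus choose such an $i$ and an integer $m$ with
$2^{n-1}y+ia/d-m\in[1/d,2/d)$. Put $v=2^{n-1}+i<2^n$. Since
$|iy-ia/d|<2^{1-n}\le1/d$, we get
\[
 0<yv-m<3/d<12\times2^{-n}/\Delta .
\]
On the other hand, the truncation error is
\[
 yv-\frac{T[q]v}{2^b}\ge\Delta\,2^{n-1-b}=\Delta\,2^{s-\ell-n-1}
 \ge\Delta\,2^{\eps s-n-1}.
\]
It exceeds $yv-m$ as soon as $\Delta^22^{\eps s}=c^22^{\eps s/2}$ is at least
$24$, which is true for large $s$. Then $T[q]v/2^b<m<F_qv/2^b$, so the two
integer parts differ. Since $\eta$ is arbitrary, the second claim follows.
\end{proof}

For a specific format with $\ell>s$, the continued-fraction test of Mushtak and
Lemire identifies the exponents that can reach the fallback. The
Lang--Waldschmidt conjecture would imply that, for large $s$ with $\log E=o(s)$
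and $\ell\ge(1+\eps)s$, only exact equalities $F_qv=m2^b$ reach it. We leave
this statement about every exponent open.

\end{document}
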